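# The cost of pairwise comparisons in spectral ranking from stored matrix powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Li compare two entries of the principal eigenvector of a nonnegative symmetric matrix $A$ of order $n$ in $O(1)$ time once $A$ and $A^2$ are stored, with a correct rate tending to one on Erdős–Rényi graphs. We determine what stored powers can achieve on real-weighted matrices. Suppose that the entries and row sums of $A,\dots,A^K$ can be read exactly. We prove that $\Omega(n^2/K+n)$ reads are needed in the worst case, even by a randomized algorithm that only has to beat a fair coin by a fixed margin. The bound survives the removal of any set of inputs of measure zero. In that sense it is tight for every $K$, since $2n^2/K+6n$ reads suffice for almost every positive symmetric matrix. For $K$ up to a small multiple of $n$, the lower bound also holds when the two scores differ by an arbitrarily large factor.

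**Keywords:** Spectral ranking; Eigenvector; Matrix powers; Query complexity

## 1. Introduction

Spectral ranking methods such as eigenvector centrality and HITS score the nodes of a network by the principal eigenvector (PE) of a nonnegative symmetric matrix $A$ [1,2]. Often only the order of two scores is wanted. Tang and Li [3] predict this order from the first two derivatives of an Oja flow. Their rule takes $O(1)$ time if $A$ and $A^2$ have been constructed offline, and it was later adapted to PageRank [4]. Higher derivatives bring in higher powers of $A$. One may therefore hope that storing more powers gives a rule that is both fast and reliable beyond random graphs.

Existing lower bounds do not settle this question. Those for local PageRank ranking [5] and for sublinear eigenvector approximation [6,7] assume access to the graph or matrix itself, whereas one entry of $A^3$ already depends on all of $A$. For matrix–vector products there is an $\Omega(n)$ bound for approximating the top eigenvector [8], and there are related bounds for linear systems [9]. An entry of $A^K$ can be simulated by $K$ products, but $n$ products reveal $A$, so this simulation cannot give a bound above $n/K$. The data structure bounds of [10] concern the opposite task of producing entries of powers.

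This paper shows that, with $K$ stored powers and exact real answers, a comparison needs $\Omega(n^2/K+n)$ reads. A matching number suffices outside a set of measure zero. In particular, storing $A^2$, or any fixed number of powers, saves at most a constant factor over reading the whole matrix. The hard inputs are weighted matrices with either a near tie or a very small spectral gap, so there is no conflict with the Erdős–Rényi theorem of [3].

The main step is an independence theorem for sparse sets of entries of matrix powers (Lemma 3). Several tools are borrowed. Examining a generic point of a decision boundary is standard in algebraic complexity [11], and Jacobian rank tests are standard in matrix completion [12]. Lemma 2 is a real version of an argument of Kalachev and Panteleev on tensor codes [13]. The upper bound is the block Lanczos method [14] written in terms of moments.

## 2. Motivation from the 2-D case

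Let $\mathrm{Sym}$ be the space of real symmetric matrices of order $n$. Let $e_1,\dots,e_n$ be the coordinate vectors, and let $e_0$ be the all-ones vector. A *probe* $(a,b,k)$ returns the real number

$$e_a^TA^ke_b,\qquad 0\le a,b\le n,\quad 1\le k\le K. \tag{1}$$

We identify $(a,b,k)$ with $(b,a,k)$ and say that this probe *involves* $a$ and $b$. The index $0$ supplies the row sums used in [4].

An algorithm may be adaptive and randomized, and it may apply any measurable function to the answers. Only probes are counted. Given nodes $i\ne j$, it must output the sign of $\mathrm{PE}_i-\mathrm{PE}_j$, where PE is the positive unit principal eigenvector.

Consider $A=\begin{pmatrix}x&y\\y&z\end{pmatrix}$ with positive entries, for which $\mathrm{PE}_1>\mathrm{PE}_2$ exactly when $x>z$. The probes $(A^2)_{11}=x^2+y^2$ and $(A^2)_{22}=y^2+z^2$ decide the order. The probes $A_{11}$ and $(A^2)_{22}$ do not: moving $(y,z)$ along a circle preserves both answers and can carry $A$ across the surface $x=z$. We will find such a motion for every small set of probes.

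Call $(A,v)$ a *tie* if $A\in\mathrm{Sym}$ and $v$ is a unit eigenvector of $A$ with $v_i=v_j$. No positivity is required. The tie is *simple* if the eigenvalue $\lambda$ of $v$ is simple. In that case $v$ is locally an analytic function of $A$, and $f=v_i-v_j$ has differential

$$df[E]=\psi^TEv,\qquad \psi=(\lambda I-A+vv^T)^{-1}(e_i-e_j). \tag{2}$$

For a polynomial map $\Phi$ on $\mathrm{Sym}$, let $r(\Phi)$ be the largest rank attained by $d\Phi$. A set $S$ of probes is *blind* if its answers are determined by a polynomial map $\Phi$ such that

$$\operatorname{rank}(d\Phi,df)=r(\Phi)+1\quad\text{at some simple tie.} \tag{3}$$

**Lemma 1.** *Let $n\ge3$ and $0<\varepsilon<1$. There is a distribution on $\mathrm{Sym}$, with a density and with all entries in $[1-\varepsilon,1+\varepsilon]$, on which every algorithm whose set of probes is always blind is correct with probability at most $1/2+\varepsilon$* (see the Appendix for the proof).

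For large $n$, condition (3) is not easy to check. The probes satisfy identities such as $(A^2)_{ab}=\sum_cA_{ac}A_{cb}$, and they may involve every node. Section 3 deals with both difficulties. Section 4 gives the matching algorithm and treats subset ranking, well-separated scores and top selection. Section 5 concludes.

## 3. Hiding the sign of $(\mathrm{PE}_i-\mathrm{PE}_j)$ in general cases

**Theorem 1.** *Let $n\ge6$, $K\ge1$, $i\ne j$ and $0<\varepsilon<1$. There is a distribution on symmetric matrices, with a density and with all entries in $[1-\varepsilon,1+\varepsilon]$, on which every algorithm making at most*

$$\max\{2^{-20}n^2/K,\ n/8\}$$

*probes finds the sign of $\mathrm{PE}_i-\mathrm{PE}_j$ with probability at most $1/2+\varepsilon$.*

The plan is to reveal the entire columns of the few nodes that are probed often. The remaining probes then form a sparse set, and we show that their answers can be adjusted independently.

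We use three standard facts about semialgebraic sets and maps [15, Chapters 4, 6, 7]:

- A semialgebraic surjection has a semialgebraic section.
- A semialgebraic map on a semialgebraic manifold is $C^1$ outside a closed set of smaller dimension.
- Semialgebraic maps do not increase dimension. If all fibres have dimension at most $d$, the dimension of the domain exceeds that of the image by at most $d$.

**Lemma 2.** *Let $1\le d\le N/16$. Among the $d$-dimensional subspaces $U\subset\mathbb R^N$ containing the all-ones vector $\mathbf 1$, all but a semialgebraic set of smaller dimension have the following property. If $P$ is the orthogonal projection onto $U^\perp$, then every symmetric $B$ with at most $N/12$ nonzero entries per row satisfies*

$$\operatorname{rank}B\le2\operatorname{rank}(PBP).$$

The proof is in the Appendix. The next lemma is the main step.

**Lemma 3.** *Put $m=\lfloor N/32\rfloor$. Let $L$ be a set of probes $(a,b,k)$ with $1\le a,b\le N$ and $k\le K$, in which each node is involved at most $\Delta$ times. Suppose that*

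$$\Delta+K<m/16,\qquad K|L|<Nm/16. \tag{4}$$

*Then there are an $m$-dimensional subspace $W_0\subset\mathbb R^N$ containing $\mathbf 1$ and a symmetric matrix $X$ with $XW_0=0$ such that the differentials at $X$ of the probes in $L$ are linearly independent on $\{E=E^T:EW_0=0\}$.*

*Proof.* Let $\mathcal M$ be the manifold of orthonormal frames $(g_1,\dots,g_m,w_1,\dots,w_m)$ in $\mathbb R^N$ with $w_1=\mathbf 1/\sqrt N$. To a frame attach

$$X=\sum_{s=1}^m s\,g_sg_s^T,\qquad W_0=\operatorname{span}(w_1,\dots,w_m).$$

Let $U$ be the span of the whole frame, and let $P$ be the orthogonal projection onto $U^\perp$.

Suppose that the conclusion fails for every frame. For each frame there are then symmetric matrices $C_1,\dots,C_K$, not all zero, with $(C_k)_{ab}=0$ unless $(a,b,k)\in L$, such that

$$\sum_k\operatorname{tr}\big(C_k\,d(X^k)[E]\big)=0\quad\text{whenever }E=E^T\text{ and }EW_0=0.$$

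Write $C(z)=\sum_{k=1}^Kz^kC_k$. For $E=g_sy^T+yg_s^T$ with $y\in U^\perp$, we have $d(X^k)[E]=s^{k-1}E$. For $E=g_sg_s^T$, we have $d(X^k)[E]=ks^{k-1}E$. Hence

$$PC(s)g_s=0,\qquad g_s^TC'(s)g_s=0\qquad(s=1,\dots,m). \tag{5}$$

Choose $C\ne0$ as a semialgebraic function of the frame. There is a nonempty open set $\mathcal O\subset\mathcal M$ on which this function is $C^1$, its differential has constant rank $p\le|L|$, and $U$ has the property in Lemma 2. By the constant rank theorem, the image of $\mathcal O$ contains a $p$-dimensional manifold. We will show that this image lies in a semialgebraic set of dimension less than $p$. Fix any frame in $\mathcal O$.

*Step 1: most $C(s)$ differ from a scalar matrix by a matrix of small rank.* The frames in $\mathcal O$ with the same $C$ form a fibre of codimension $p$. Consider the tangent vectors $\dot g_s=\xi_s\in U^\perp$, $\dot w_s=0$ to $\mathcal M$. For these,

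$$\dot P=-\sum_t(\xi_tg_t^T+g_t\xi_t^T).$$

If such a vector is tangent to the fibre, we may differentiate the first equation of (5) with $C$ fixed. Since $C(s)g_s\in U$, this gives

$$B_s\xi_s-\sum_t\big(g_t^TC(s)g_s\big)\xi_t=0\qquad(s=1,\dots,m), \tag{6}$$

where $B_s$ is $PC(s)P$ acting on $U^\perp$. The left sides of (6) therefore define a linear map on $(U^\perp)^m$ of rank at most $p$.

Let $Y,Y'\subset U^\perp$ be orthogonal subspaces, each of dimension $\lfloor\dim U^\perp/2\rfloor$. Restrict all $\xi_s$ to $Y$ and project the outputs onto $Y'$. The sums over $t$ disappear and the map becomes block diagonal. Thus

$$\sum_s\operatorname{rank}\big(P_{Y'}B_s|_Y\big)\le p. \tag{7}$$

Let $\mu_s$ be an eigenvalue of $B_s$ of largest multiplicity, and let $\delta_s$ be the rank of $B_s-\mu_sI$ on $U^\perp$. In an orthonormal eigenbasis of $B_s$, take a maximal family of disjoint pairs $(x,x')$ with different eigenvalues. The unpaired vectors share one eigenvalue, so there are at least $\delta_s/2$ such pairs. Pair the remaining vectors arbitrarily, leaving at most one out. If $Y$ is spanned by the sums $x+x'$ and $Y'$ by the differences $x-x'$, the $s$th term of (7) is at least $\delta_s/2$.

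The pairs $(Y,Y')$ are parametrized by the connected analytic manifold $SO(U^\perp)$. A minor that is nonzero at one point is nonzero on an open dense set, so a single pair $(Y,Y')$ works for all $s$. Hence $\sum_s\delta_s\le2p$.

Each matrix $C(s)-\mu_sI$ has at most $\Delta+1\le N/12$ nonzero entries per row. Lemma 2 now gives

$$\sum_{s=1}^m\operatorname{rank}\big(C(s)-\mu_sI\big)\le4p. \tag{8}$$

*Step 2: the scalars come from one polynomial.* Call $s$ *good* if its term in (8) is at most $8p/m$. At least $m/2$ values are good. Choose good values $s_1,\dots,s_K$, and let $\mu$ be the polynomial of degree at most $K$ with $\mu(0)=0$ and $\mu(s_l)=\mu_{s_l}$.

For any good $s$, interpolation gives numbers $\alpha_l$ such that $q(s)=\sum_l\alpha_lq(s_l)$ for all polynomials $q$ of degree at most $K$ with $q(0)=0$. Therefore

$$(\mu(s)-\mu_s)I=\big(C(s)-\mu_sI\big)-\sum_l\alpha_l\big(C(s_l)-\mu_{s_l}I\big).$$

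By (4), the right side has rank at most $8(K+1)p/m\le16K|L|/m<N$. It follows that $\mu(s)=\mu_s$.

Let $\rho$ be the rank of $D(z)=C(z)-\mu(z)I$ over $\mathbb R(z)$. If $\rho=0$, the second equation of (5) gives $\mu'(s)=0$ at $m>K$ points, which forces $C=0$. So $\rho\ge1$.

Being symmetric, $D$ has a nonsingular principal submatrix $D_{RR}$ with $|R|=\rho$. Its determinant has degree at most $K\rho$. At each good $s$, the determinant vanishes to order at least the corank of $D_{RR}(s)$, which is at least $\rho-8p/m$. Consequently

$$\frac m2\Big(\rho-\frac{8p}m\Big)\le K\rho\le\frac{m\rho}4,\qquad\text{so}\qquad1\le\rho\le\frac{16p}m. \tag{9}$$

*Step 3: counting parameters.* Since $D$ has rank $|R|$, we have $D=D_{\cdot R}D_{RR}^{-1}D_{R\cdot}$. Thus, for fixed $R$, the pair $(C,\mu)$ is determined by the $K$ coefficients of $\mu$ and the at most $\rho\Delta$ coefficients in the rows $R$ of $C$. By (9) and (4), such pairs form a semialgebraic set of dimension at most

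$$\rho\Delta+K\le\rho(\Delta+K)\le\frac{16p}m(\Delta+K)<p.$$

This applies at every frame in $\mathcal O$, and there are finitely many sets $R$. The image of $\mathcal O$ therefore lies in a semialgebraic set of dimension less than $p$, a contradiction. ∎

**Lemma 4.** *Let $K\le2^{-12}n$. If $S$ contains at most $2^{-20}n^2/K$ probes that involve neither $i$ nor $j$, then $S$ is blind.*

*Proof.* Put $\Delta=2^{-12}n$. Let $H$ consist of $i$, $j$ and all nodes involved in more than $\Delta$ of the counted probes. Put $h=|H|$ and $H_0=H\cup\{0\}$. Then $h\le n/(128K)+2$.

Call the other $N=n-h$ nodes *light*, and let $L$ be the set of probes in $S$ with both indices light. Since $n\ge4096$, we have $N\ge n/2$ and $m=\lfloor N/32\rfloor\ge63n/4096$. Hence (4) holds, and

$$K(h+1)+2\le n/128+5K\le m. \tag{10}$$

Let $\Phi_0$ list the vectors $A^ke_a$ for $a\in H_0$ and $1\le k\le K$. Let $\Phi$ consist of $\Phi_0$ and the probes in $L$. This map determines all answers to $S$. Define

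$$W(A)=\operatorname{span}\{A^ke_a:a\in H_0,\ 0\le k<K\}.$$

We have $d(A^ke_a)[E]=A\,d(A^{k-1}e_a)[E]+EA^{k-1}e_a$. By induction on $k$,

$$\ker d\Phi_0=\{E\in\mathrm{Sym}:E\,W(A)=0\}.$$

It follows that $d\Phi$ has its largest possible rank wherever $\dim W(A)=K(h+1)$ and the differentials of the probes in $L$ are independent on this kernel. We construct a simple tie with both properties.

Take $W_0$ and $X$ from Lemma 3 on the light coordinates, extend $X$ by zero, and put $W^+=\mathbb R^H\oplus W_0$. By (10), $W^+$ contains an orthonormal family consisting of a vector $v$ and vectors $x_{a,l}$, for $a\in H_0$ and $0\le l\le K$. We choose it so that $x_{a,0}=e_a$ for $a\in H$ and $x_{0,0}$ is the normalized indicator of the light nodes. Set

$$A=X+\sum_{a\in H_0}\sum_{l=0}^{K-1}\big(x_{a,l}x_{a,l+1}^T+x_{a,l+1}x_{a,l}^T\big)+\lambda vv^T,$$

where $\lambda$ exceeds the operator norm of the sum of the other terms.

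Then $(A,v)$ is a simple tie, and $A$ acts as a path on each chain $x_{a,0},\dots,x_{a,K}$. Thus $W(A)=\operatorname{span}\{x_{a,l}:l<K\}$, which has dimension $K(h+1)$.

If $EW^+=0$, then $d\Phi_0[E]=0$, $df[E]=0$ and $d(A^k)[E]=d(X^k)[E]$. By Lemma 3, such directions $E$ give the probes in $L$ arbitrary derivatives. So $d\Phi$ has rank $r(\Phi)$ at $A$.

Finally, take $E_0=x_{i,K}v^T+vx_{i,K}^T$. It annihilates $W(A)$. By (2) and the Neumann series on the chain of $i$,

$$df[E_0]=\psi^Tx_{i,K}>0.$$

Add to $E_0$ a direction $E$ with $EW^+=0$ that cancels its effect on the probes in $L$. Then $d\Phi[E_0+E]=0$ and $df[E_0+E]>0$, which proves (3). ∎

A simpler construction covers arbitrarily high powers.

**Lemma 5.** *For $n\ge6$ and any $K$, every set $S$ of at most $n/8$ probes is blind.*

*Proof.* Let $\mathcal I$ consist of $(i,0)$, $(j,0)$ and the pairs $(a,0),(b,0),(a,k),(b,k)$ for all $(a,b,k)\in S$. Then $|\mathcal I|\le n/2+2\le n-1$. Let $T$ be the set of first coordinates of these pairs. Put $x_a=e_a$ for $a\in T\setminus\{0\}$, and let $x_0$ be the indicator of the nodes outside $T$.

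Choose mutually orthogonal subspaces $U_a\ni x_a$, for $a\in T$, with $\dim U_a=|\{k:(a,k)\in\mathcal I\}|$. Choose a unit vector $v$ orthogonal to all of them. Let $A$ act symmetrically on each $U_a$, with distinct eigenvalues in $(0,1)$ and no eigenvector orthogonal to $x_a$. Put $Av=2v$, and let $A$ vanish on the remaining orthogonal complement. Then $(A,v)$ is a simple tie.

Generalized Vandermonde matrices with distinct positive nodes are nonsingular. So the vectors $A^kx_a$ with $(a,k)\in\mathcal I$ form a basis of $U_a$. Moreover, $A^k(e_0-x_0)\in\bigoplus_{a\ne0}U_a$. Hence the vectors $A^ke_a$ with $(a,k)\in\mathcal I$ form a basis of $\bigoplus_aU_a$. Let $(y_{a,k})$ be the dual basis.

For antisymmetric $\Omega$, the direction $E=\Omega A-A\Omega$ changes the probe $(a,b,k)$ at rate

$$e_a^T\Omega A^ke_b+e_b^T\Omega A^ke_a,$$

and changes $f$ at rate $(e_i-e_j)^T\Omega v$. Among $f$ and the probes in $S$, the choice $\Omega=y_{a,0}y_{b,k}^T-y_{b,k}y_{a,0}^T$ changes only $(a,b,k)$. The choice $\Omega=y_{i,0}v^T-vy_{i,0}^T$ changes only $f$. So (3) holds when $\Phi$ lists the probes in $S$. ∎

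*Proof of Theorem 1.* If the maximum equals $n/8$, apply Lemmas 5 and 1. Otherwise $K<2^{-17}n$, and Lemmas 4 and 1 apply. ∎

## 4. A matching algorithm and extensions

**Theorem 2.** *For $n\ge2$ and $K\ge1$, there is a deterministic algorithm that compares $\mathrm{PE}_i$ with $\mathrm{PE}_j$ correctly for every symmetric matrix with positive entries. Outside the zero set of a nonzero polynomial, it makes at most $2n^2/K+6n$ probes.*

*Proof.* Put $\ell=\min\{\lceil K/2\rceil,n\}$. Choose a set $T$ of $\max\{2,\lceil n/\ell\rceil\}$ nodes containing $i$ and $j$. Choose integers $1\le\ell_a\le\ell$, for $a\in T$, with sum $n$. Probe $(a,b,k)$ for all $a,b\in T$ and $k\le2\ell-1$. The number of probes is at most

$$\ell\,(n/\ell+1)(n/\ell+2)\le n^2/\ell+5n\le2n^2/K+6n.$$

Let $Y$ be the square matrix with columns $A^ke_a$, for $a\in T$ and $0\le k<\ell_a$. The answers give $Y^TY$ and $Y^TAY$. If $Y^TY$ is singular, read all of $A$. Otherwise compute

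$$(Y^TY)^{-1}Y^TAY=Y^{-1}AY$$

and an eigenvector $c$ for its largest eigenvalue. Then $Yc$ is a nonzero multiple of PE. Its $i$th and $j$th entries are entries of $(Y^TY)c$, because $e_i$ and $e_j$ are columns of $Y$. Compare their absolute values.

The polynomial $\det Y$ is nonzero at the adjacency matrix of disjoint paths, where the path starting at $a$ has $\ell_a$ nodes. ∎

The distribution in Theorem 1 has a density, so it gives no mass to any set of measure zero. The two theorems therefore match.

**Corollary.** *Let $Q(n,K)$ be the least number of probes with which a randomized algorithm compares $\mathrm{PE}_i$ with $\mathrm{PE}_j$ correctly, with probability at least $2/3$, on almost every positive symmetric matrix. Then, uniformly in $n\ge6$ and $K\ge1$,*

$$Q(n,K)=\Theta(n^2/K+n).$$

Each further score $e_b^TYc$ costs at most $n$ probes. A subset of $\nu\ge2$ nodes can thus be ranked, on almost every positive symmetric matrix, with $O(n^2/K+\nu n)$ probes. By Theorem 1 this is optimal when $\nu=O(1+n/K)$.

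The inputs in Theorem 1 have a large spectral gap and nearly tied scores. By giving up the gap, we can separate the scores as far as we like and make most pairs hard at once.

**Theorem 3.** *Let $K\le2^{-12}n$, $\Gamma>1$ and $\varepsilon>0$, and split $\beta n$ nodes into $\beta\ge2$ consecutive groups of size $n$. There is a distribution on irreducible nonnegative symmetric matrices of order $\beta n$ with the following properties.*

1. *Either every score in each group is at least $\Gamma$ times every score in the next group, or the same holds with the groups in reverse order.*
2. *No algorithm making at most $2^{-20}n^2/K$ probes tells which case holds with probability above $1/2+\varepsilon$.*

*Proof.* Draw $A$ from the distribution of Lemma 1 with a small parameter $\varepsilon'\le1/2$. Let $v$ be its PE and $\lambda$ its largest eigenvalue. For $t>0$, let $M$ have diagonal blocks

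$$A_c=A+t\big((\beta-c)e_ie_i^T+c\,e_je_j^T\big),\qquad c=1,\dots,\beta,$$

and join the copies of $i$ in consecutive groups by edges of weight $t^2$. The largest eigenvalue of $A_c$ is

$$\lambda+t\big(\beta v_i^2-c(v_i^2-v_j^2)\big)+O(t^2).$$

Suppose that $\gamma=(v_i^2-v_j^2)/2>0$ and that $t$ is small enough, depending on $A$. Let $\Lambda\le2n$ be the largest eigenvalue of $M$, and let $(x_1,\dots,x_\beta)$ be its PE. Since $\Lambda$ is at least the largest eigenvalue of $A_1$, the principal submatrix on groups $c,\dots,\beta$ has largest eigenvalue at most $\Lambda-\gamma t$ for each $c\ge2$. The eigenvalue equation on these groups gives

$$\|x_c\|_2\le(t/\gamma)\|x_{c-1}\|_2.$$

Also $\Lambda x_{c-1}\ge Ax_{c-1}$ entrywise, so every entry of $x_{c-1}$ is at least $\|x_{c-1}\|_2/(4n)$. The scores therefore fall by a factor of at least $\gamma/(4nt)\ge\Gamma$ from each group to the next. If $v_i<v_j$, the same argument gives the reverse order.

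Almost surely $v_i\ne v_j$. We can thus fix $t$ so that these conclusions hold with probability at least $1-\varepsilon'$, and condition on that event.

The matrix $M$ differs from $A\oplus\dots\oplus A$ by a known matrix supported on the copies of $i$ and $j$. Expanding $M^k$ shows that a probe of $M$ is determined by at most one probe of $A$, together with the vectors $A^le_i$ and $A^le_j$ for $l<K$. By Lemma 4, the simulation uses a blind set of probes of $A$. Lemma 1 bounds the success probability by $(1/2+\varepsilon')/(1-\varepsilon')$, which is at most $1/2+\varepsilon$ for small $\varepsilon'$. ∎

Any pair of nodes from different groups reveals which case holds. On these inputs, and with this number of probes, the correct rate on a uniformly random pair is therefore at most $1/2+1/(2\beta)+\varepsilon$. Likewise, selecting the top $\kappa$ nodes, for any $1\le\kappa\le n$, succeeds with probability at most $1/2+\varepsilon$.

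## 5. Conclusion

With exact access to $K$ stored powers, a comparison that is reliable on almost every positive symmetric matrix costs $\Theta(n^2/K+n)$ probes. In the setting $K=2$ of [3] the cost is quadratic, and no number of stored powers makes it sublinear.

These results concern tables of powers and their row sums; storing PE itself makes a comparison trivial. The lower bounds use real weights of unrestricted precision and do not cover unweighted graphs. For bounded $K$, reading all of $A$ shows that Theorem 1 is also tight in the worst case. For growing $K$, we have not determined whether the exceptional matrices of Theorem 2 need more probes.

## Appendix

**Proof of Lemma 1.** The ties form a vector bundle over the unit sphere of $(e_i-e_j)^\perp$. For $n\ge3$ they are therefore a connected analytic manifold. A tie is simple exactly when $\chi=\det(\lambda I-A+vv^T)\ne0$. By (2), $\chi\,df$ extends analytically to all ties.

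For a blind set $S$, with map $\Phi_S$, condition (3) holds wherever the product of $\chi$ and a suitable minor of $(d\Phi_S,\chi\,df)$ is nonzero. This analytic function is not identically zero, so (3) holds on an open dense set of ties.

There are finitely many blind sets. Hence some tie $(A_*,v_*)$ satisfies (3) for all of them and lies as close as we wish to the tie $(e_0e_0^T,e_0/\sqrt n)$. We may assume that the entries of $A_*$ are within $\varepsilon/2$ of $1$ and that $v_*$ is positive. Then $f=\mathrm{PE}_i-\mathrm{PE}_j$ near $A_*$.

Near $A_*$, each $d\Phi_S$ has constant rank, because its rank at $A_*$ is maximal. Moreover, $df$ does not vanish on its kernel. Projecting $\nabla f$ onto this kernel and rescaling gives a smooth vector field $V_S$ with

$$d\Phi_S[V_S]=0,\qquad df[V_S]=1.$$

Choose local coordinates $(y,t)$ around $A_*$ with $t=f$, and a smooth probability density $\varphi(y)$ with small compact support. Under $P_+$, let $y$ have density $\varphi$ and let $t$ be independently uniform on $[0,\eta]$. Define $P_-$ in the same way with $[-\eta,0]$.

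The time-$\eta$ flow of $V_S$ preserves all answers to $S$ and adds $\eta$ to $t$. For each $t$, its action on $y$ is within $O(\eta)$ of the identity in the $C^1$ norm. By the change of variables formula, it carries $P_-$ to within $O(\eta)$ of $P_+$ in total variation. The laws of the answers to $S$ under $P_+$ and $P_-$ therefore differ by $O(\eta)$.

For a deterministic algorithm, the event that it probes exactly $S$ and outputs "$+$" is determined by the answers to $S$. Summing over the blind sets, its probabilities of outputting "$+$" under $P_+$ and $P_-$ differ by $O(\eta)$. The implied constant does not depend on the algorithm. Its success probability under $(P_++P_-)/2$ is thus at most $1/2+O(\eta)$. Average over the coins of a randomized algorithm and take $\eta$ small. ∎

**Proof of Lemma 2.** We follow the approach of [13, Lemma 5], with dimensions in place of cardinalities. Let $Z$ be the range of $B$, and put $\rho=\dim Z$ and $t=\dim(Z\cap U)$. Write $B=YGY^T$, where the columns of $Y$ are a basis of $Z$ and $G$ is nonsingular. Since $PY$ has rank $\rho-t$, Sylvester's inequality gives $\operatorname{rank}(PBP)\ge\rho-2t$. It suffices to show that $t\le\rho/4$.

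If $\rho\ge N/4$, then $t\le d\le\rho/4$. Suppose that $\rho<N/4$. The space $Z$ is spanned by $\rho$ columns of $B$. Once their supports are fixed, these columns depend on at most $\rho N/12$ parameters.

Use bars for images in $\mathbb R^N/\mathbb R\mathbf 1$. For fixed $Z$, the subspaces $\bar U$ with $\dim(\bar Z\cap\bar U)\ge s$ form either the empty set or a Schubert variety of codimension

$$s\,(N-\dim\bar Z-d+s)\ge sN/2.$$

For $s>\rho/6$, this codimension exceeds the number of parameters. There are finitely many choices of $\rho$, $s$ and the supports. Hence, outside a semialgebraic set of smaller dimension, $\dim(\bar Z\cap\bar U)\le\rho/6$ for all such $Z$.

If $\mathbf 1\notin Z$, this gives $t\le\rho/6$. If $\mathbf 1\in Z$, the supports cover all $N$ coordinates, so $\rho\ge12$ and $t\le\rho/6+1\le\rho/4$. ∎
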